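\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tour}{tour}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{Decentralized convex optimization under affine constraints with a nearly optimal number of messages on every network}
\author{Claude}
\date{Autonomous unpublished manuscript}
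\titlerunning{Message complexity under affine constraints}
\institute{}
\maketitle

\begin{abstract}
Distributed control of a power system is meant to save communication. Yet the standard decentralized methods use every link of the network at every iteration, so their total traffic grows faster than the network does.

We study the minimization of a smooth convex function $\sum_{k=1}^l f^k(x^k,\tx)$ under box constraints and coupled and shared affine equalities and inequalities. Yarmoshik et al.\ (2022) solve this problem with $O(|E|\chi/\varepsilon)$ messages, where $E$ is the edge set and $\chi$ is the condition number of the network. Later methods, which are optimal in rounds, have the network factor $|E|\sqrt\chi$.

We replace this factor by $\tau\log^{3/2}l$. Here $\tau$ is the maximum over $s$ of the expected length of a shortest tour through $s$ random agents, divided by $\sqrt s$. The gain over $|E|\sqrt\chi$ is $\Omega(\sqrt l/\log^2l)$ on every graph. On a square grid the factor drops from $l^{3/2}$ to $\sqrt l\log^{3/2}l$. We also prove that, on every graph and at high accuracy, no zero-respecting method improves our bound by more than logarithmic factors.
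\end{abstract}

\section{Introduction}

Economic dispatch and optimal power flow tie many generators and consumers together through balance equations and line limits. When such a problem is solved without a system operator, the agents coordinate by sending prices and residuals to their neighbours. The total number of these messages determines the load on the communication network. We ask how small this number can be on a given network.

Applications to power systems are surveyed in \cite{molzahn}. Our starting point is the work of Yarmoshik, Rogozin, Khamisov, Dvurechensky and Gasnikov \cite{src}. They apply the Extragradient method \cite{korp} to a saddle point reformulation and obtain accuracy $O(L_\zeta/N)$ after $N$ iterations. Each iteration uses all edges, and the constant $L_\zeta$ grows linearly in $\chi$.

Methods with better guarantees are of two kinds. (i) Gossip methods minimize the number of rounds. The optimal factor $\sqrt\chi$ was found for consensus problems in \cite{scaman}, see also \cite{LOZ}, and for coupled and mixed equality constraints in \cite{Y25,Y26,O26}. These methods still use all edges in each round. (ii) Incremental methods activate one of the $l$ agents at a time. With independent sampling the number of activations scales as $\sqrt l$ \cite{LZ,defazio,spdhg}, which is optimal \cite{WS}, but each sampled agent has to be reached across the whole network. Random walk methods \cite{hendrikx,even} make only short moves, but their guarantees contain a factor of at least $l$.

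In this paper we combine the $\sqrt l$ scaling with short moves. A single token travels over a hierarchy of clusters and serves $\sqrt s$ agents whenever it enters a cluster of size $s$. Consecutive agents are then strongly dependent. We cancel the resulting bias by keeping one multiplier for each cluster. Theorem~\ref{th:main} bounds the number of messages for the full problem of \cite{src}, and Corollary~\ref{cor:sc} gives the same network factor in the strongly convex setting of \cite{Y25}. Theorem~\ref{th:low} is a nearly matching lower bound for each individual graph. To our knowledge, the dependence of the message count on the graph had not been determined before.

Several ingredients are borrowed. The step of a single agent resembles Point-SAGA \cite{defazio}, with a relative error test as in \cite{SS}. Drift corrections for agents and groups of agents appear in \cite{scaffold,fang}. The recursion has the shape of a multigrid W-cycle, and a similar balance of scales occurs in quantum search on grids \cite{AA}. The outer loop uses recursive regularization \cite{AZ,CL}. The main new step is Lemma~\ref{lem:visit}, an inequality that passes through all levels of the hierarchy without losing a constant factor at each of them.

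\section{Problem Statement}

There are $l\ge2$ agents at the nodes of a connected undirected graph with edge set $E$ and diameter $D$. As in \cite{src}, they solve
\begin{subequations}\label{eq:p}
\begin{align}
\min_{x^k\in\mathcal X^k,\ \tx\in\tilde{\mathcal X}}\ & f(\bx,\tx)=\sum_{k=1}^l f^k(x^k,\tx),\\
\text{s.t. }&\sum_{k=1}^l(A^kx^k-b^k)=0,\qquad \sum_{k=1}^l(C^kx^k-d^k)\le0,\label{eq:coupled}\\
&\tilde A\tx-\tilde b=0,\qquad \tilde C\tx-\tilde d\le0.\label{eq:shared}
\end{align}
\end{subequations}
The data with index $k$ belong to agent $k$, and the data with a tilde are known to everyone. There are $m$ equalities and $h$ inequalities in \eqref{eq:coupled}, and $\tx\in\R^{\tilde n}$. We assume that the problem is feasible and denote its optimal value by $f^*$.

A \emph{message} consists of at most two vectors of dimension $\tilde n+m+h$ sent over one edge. An iteration of the method of \cite{src} costs $\Theta(|E|)$ messages.

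We measure the violation of the constraints by
\[
\viol(\bx,\tx)=\norm{\begin{pmatrix}\sum_k(A^kx^k-b^k)\\ {[\sum_k(C^kx^k-d^k)]_+}\end{pmatrix}}
+\norm{\begin{pmatrix}\tilde A\tx-\tilde b\\ {[\tilde C\tx-\tilde d]_+}\end{pmatrix}},
\]
and for a given $\rho>0$ we put
\[
\Err=f-f^*+\rho\viol.
\]
Suppose that \eqref{eq:coupled} and \eqref{eq:shared} have Lagrange multipliers of norm at most $\rho/2$ each. Then $f-f^*\ge-\frac\rho2\viol$ on the boxes, so
\[
|f-f^*|\le\Err,\qquad \viol\le2\Err/\rho.
\]
Thus $\Err$ controls both the function residual and the constraint residual. In \cite{src} the multipliers are estimated through the smallest positive singular values of the constraint matrices. That estimate does not account for the boxes, so we keep $\rho$ as a parameter.

\section{Mathematical setting}

\begin{assumption}\label{as:f}
Each $f^k$ is convex on the whole space, and its gradient is $L$-Lipschitz.
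\end{assumption}

\begin{assumption}\label{as:box}
The sets $\mathcal X^k$ and $\tilde{\mathcal X}$ are boxes with $\sum_k(\operatorname{diam}\mathcal X^k)^2\le R^2$ and $\operatorname{diam}\tilde{\mathcal X}\le\tilde R$.
\end{assumption}

We use the following notation.
\begin{itemize}
\item $B^k=\binom{A^k}{C^k}$ and $c^k=\binom{b^k}{d^k}$; the pair $\tilde B,\tilde c$ is defined in the same way.
\item $\sigma=\max_k\|B^k\|$ and $\tilde\sigma=\|\tilde B\|$.
\item $\Gamma$ is the maximum of $R\|\nabla_{\bx}f\|+\tilde R\|\nabla_{\tx}f\|$ over the boxes.
\item $\chi=\lambda_{\max}(W)/\lambda^+_{\min}(W)$, where $W$ is the graph Laplacian.
\item $\proj$ is the Euclidean projection, and $\dist$ between nodes is the graph distance.
\end{itemize}
Our bounds depend on the problem and the accuracy $\varepsilon$ through
\begin{equation}\label{eq:HM}
H=L(R^2+l\tilde R^2),\qquad M=\rho(\sqrt l\,\sigma R+\tilde\sigma\tilde R),\qquad
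Q=\sqrt{\frac H\varepsilon}+\frac M\varepsilon .
\end{equation}
With the dual radius $\sqrt l\rho$, the constant $L_\zeta$ of \cite{src} is at least of order $H+M$ and has further terms proportional to $\chi$. We assume that the constants above and the graph are known in advance.

The network is described by one number. For a multiset $Y$ of nodes, let $\tour(Y)$ be the length of a shortest closed walk through all of them.

\begin{definition}
Let $t_s=\E\tour(Y)$, where $Y$ consists of $s$ independent uniformly random nodes. The \emph{tour constant} of the graph is
\[
\tau=\max_{s\ge2}\ t_s/\sqrt s .
\]
\end{definition}

A sample of size $l$ contains $\Omega(l)$ distinct nodes on average, and $t_s\le\min\{2l,sD\}$. Therefore
\begin{equation}\label{eq:tau}
\Omega(\sqrt l)\le\tau\le\sqrt{2lD}.
\end{equation}
On a path $t_2=\Omega(l)$, so $\tau=\Theta(l)$. On a square grid, any $s\le l$ nodes can be visited in $O(\sqrt{sl})$ steps by sweeping strips of width $\sqrt{l/s}$. Hence a grid has $\tau=\Theta(\sqrt l)$, just as a complete graph does.

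\section{Hierarchical saddle point problem formulation}

\subsection{Saddle point problem and consensus multipliers}

Let $q=4^J$ satisfy $l\le q<4l$. We add $q-l$ dummy agents, at most three per node. They have no variable $x^k$, and $f^k=0$, $c^k=0$. Real and dummy agents together are called \emph{slots}.

Let $y$ be the multiplier of \eqref{eq:coupled}. Following \cite{src}, each slot has its own multiplier $\ty^k$ for \eqref{eq:shared}. Each multiplier is restricted to have norm at most $\rho$ and nonnegative inequality components. We introduce the scaled private and public variables
\[
\xi_k=\Big(\frac{\sqrt q\,x^k}{R},\frac{\ty^k}{\rho}\Big)\in\Xi_k,\qquad
u=\Big(\frac{\tx}{\tilde R},\frac y\rho\Big)\in U,
\]
omitting any block that is absent from the problem. Projection onto $\Xi_k\times U$ amounts to clipping and rescaling. Put
\[
\psi_k(\xi_k,u)=q\big[f^k(x^k,\tx)+\ip{y}{B^kx^k-c^k}\big]+\langle\ty^k,\tilde B\tx-\tilde c\rangle .
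\]
The maximum of $\frac1q\sum_k\psi_k$ over the multipliers equals $f+\rho\viol$.

Let $P_k$ be the gradient of $\psi_k$ with the signs of the dual components reversed. For $w=(\xi,u)$ it has the form
\begin{equation}\label{eq:P}
P_k(w)=\nabla\varphi_k(w)+T_kw+\mathrm{const}.
\end{equation}
Here $\varphi_k$ is convex with an $\alpha$-Lipschitz gradient. The matrix $T_k$ is skew-symmetric, only couples $\xi$ with $u$, and has norm at most $\beta$. Since $L\max\{R^2,q\tilde R^2\}\le4H$ and $\rho\max\{\sqrt q\,\sigma R,\tilde\sigma\tilde R\}\le2M$, we take
\[
\alpha=4H,\qquad\beta=2M .
\]

A \emph{state} is a tuple $\bw=(w_1,\dots,w_q)$ with $w_k=(\xi_k,u_k)\in\Xi_k\times U$. It is \emph{consensual} if all $u_k$ coincide. For tuples we use the inner product $\ip{\bw}{\bw'}=\frac1q\sum_k\ip{w_k}{w_k'}$ and the corresponding norm. We work with regularized operators
\begin{equation}\label{eq:F}
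F_k(w)=P_k(w)+\mu(w-a_k),\qquad\mu>0,
\end{equation}
with arbitrary centres $a_k$. The operators $P$ and $F$ act on tuples slot by slot. By strong monotonicity there is a unique consensual state $\bw^*$, called the \emph{solution} for $F$, such that
\begin{equation}\label{eq:VI}
\ip{F(\bw^*)}{\bw-\bw^*}\ge0\quad\text{for all consensual }\bw .
\end{equation}
We write $w_k^*=(\xi_k^*,u^*)$.

We arrange the slots as the leaves of a complete $4$-ary tree. Its root has level $0$ and its leaves have level $J$. Every vertex of the tree is hosted by a node of the network, and a leaf is hosted by the node of its slot. Adjacent vertices communicate along a shortest path between their hosts. The tree and the hosts are chosen in Section~\ref{sec:tree}.

Let $g_k^*$ be the $u$-component of $F_k(w_k^*)$, and let $g_v^*$ be the mean of $g_k^*$ over the leaves below a vertex $v$. The optimal consensus multipliers and their sums along paths from the root are
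\[
p_v^*=g_v^*-g^*_{\mathrm{parent}(v)},\qquad z_v^*=g_v^*-g^*_{\mathrm{root}}.
\]
The vectors $p_v^*$ of four siblings sum to zero. Varying $\xi_k$ and $u$ separately in \eqref{eq:VI} gives
\begin{equation}\label{eq:loc}
\ip{F_k(w_k^*)}{w-w_k^*}\ge\ip{z_k^*}{u-u^*}\quad\text{for all }w=(\xi,u)\in\Xi_k\times U .
\end{equation}

\subsection{Comparison with \cite{src} and later methods}

In \cite{src} consensus is imposed through $W$, and all its multipliers are updated in every iteration. In our method a vertex of level $j$ is visited only $2^{-j}$ times per iteration on average.

Table~\ref{tab} lists the network factors of the different approaches. The cited works treat different problem classes, so only this factor is compared. The fifth row is a natural combination of the two rows above it, and we include it as a further baseline.

\begin{table}[ht]
\centering
\caption{Order of the network factor in the leading term of the message count.}\label{tab}
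\begin{tabular}{l|c|c}
Approach & Any graph & Square grid\\\hline
Extragradient \cite{src} & $|E|\chi$ & $l^2$\\
Accelerated gossip \cite{scaman,Y25,Y26,O26} & $|E|\sqrt\chi$ & $l^{3/2}$\\
Exact summation over a spanning tree & $l$ & $l$\\
Incremental methods \cite{LZ,defazio,spdhg} with routing & $D\sqrt l$ & $l$\\
The same on connected clusters of $D$ agents & $\sqrt{lD}$ & $l^{3/4}$\\\hline
Theorem~\ref{th:main} & $\tau\log^{3/2}l$ & $\sqrt l\log^{3/2}l$\\
Lower bound, Theorem~\ref{th:low} & $\tau/\log^2l$ & $\sqrt l/\log^2l$
\end{tabular}
\end{table}

Every connected graph has $D=O(\sqrt\chi\log l)$ \cite{CFM}. Since $\chi\ge1$, this gives $\sqrt\chi=\Omega(\sqrt{D/\log l})$. By \eqref{eq:tau}, $|E|\sqrt\chi=\Omega(\tau\sqrt{l/\log l})$. So our factor is smaller than that of accelerated gossip by $\Omega(\sqrt l/\log^2l)$ on every graph.

\section{Algorithm}

For an operator \eqref{eq:F} we set
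\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=\Lambda_\mu=\sqrt{\alpha\mu+\beta^2+\mu^2},\qquad
K=\Big\lceil256\big(6\sqrt q+48\sqrt J\,\Lambda/\mu\big)\Big\rceil,\\
\theta=\frac1{8J},\qquad\eta_0=\frac1{12\sqrt J\,\Lambda},\qquad\eta_j=\frac{\eta_0}{(2-2\theta)^j}.
\end{gathered}
\end{equation}
Since $(1-\theta)^J\ge7/8$, we have $\eta_j\le\frac87\,2^{-j}\eta_0$ for $j\le J$.

An inner vertex stores the multipliers $p_{v'}$ of its four children. A leaf $k$ stores a running private variable $\zeta_k\in\Xi_k$. At the leaves we use the norm $\|(\xi,u)\|_*^2=\frac1q\|\xi\|^2+\|u\|^2$.

Algorithm~\ref{alg:visit} moves the token. It returns the new value $u^+$ of the token and the mean $\bar u$ of the public parts of the points recorded during the call. Algorithm~\ref{alg:epoch} approaches the solution for a fixed $F$. Algorithm~\ref{alg:main} first decreases the regularization and then increases it, which keeps $\log(1/\varepsilon)$ out of the leading term.

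\begin{algorithm}[ht!]
\caption{$\textsc{Visit}(v,u,z)$ for a vertex $v$ of level $j$}\label{alg:visit}
\begin{algorithmic}[1]
\IF{$v$ is a leaf $k$}
\STATE Put $w=(\zeta_k,u)$ and $\Phi(\cdot)=\eta_J\diag(qI,I)\big(F_k(\cdot)-(0,z)\big)$.
\STATE Find $w'\in\Xi_k\times U$ such that $\bar w=\proj_{\Xi_k\times U}(w-\Phi(w'))$ satisfies
\begin{equation}\label{eq:test}
\|\Phi(\bar w)-\Phi(w')\|_*\le\tfrac12\|\bar w-w\|_* .
\end{equation}
\STATE Record $\bar w=(\bar\xi,\bar u)$ and set $(\zeta_k,u^+)\leftarrow\proj_{\Xi_k\times U}(w-\Phi(\bar w))$.
\ELSE
\STATE Put $u^0=u$.
\FOR{$i=1,2$}
\STATE Draw a child $v_i$ of $v$ uniformly and independently of the past.
\STATE $(u^i,\bar u^i)\leftarrow\textsc{Visit}(v_i,u^{i-1},z+p_{v_i})$, and put $e^i=\bar u^i-u^{i-1}$.
\STATE $p_{v'}\leftarrow p_{v'}-\frac{\theta}{6\eta_{j+1}}\big(\mathbf 1\{v'=v_i\}-\frac14\big)e^i$ for each child $v'$ of $v$.
\ENDFOR
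\STATE Put $u^+=(1-\theta)u^2+\theta u$ and $\bar u=(\bar u^1+\bar u^2)/2$.
\ENDIF
\RETURN $(u^+,\bar u)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{$\textsc{Epoch}(F,\bw)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Each slot sets $\zeta_k=\xi_k$ and computes the $u$-component $g_k$ of $F_k(w_k)$.
\STATE In one pass up the tree, compute $u=\frac1q\sum_ku_k$ and the means $g_v$ over all subtrees. Set $p_v=g_v-g_{\mathrm{parent}(v)}$.
\STATE Repeat $K$ times: replace $u$ by the first output of $\textsc{Visit}(\mathrm{root},u,0)$.
\STATE Each slot that recorded at least $K/(2\sqrt q)$ points in this epoch replaces $w_k$ by one of them, chosen uniformly. The other slots keep $w_k$.
\RETURN $\bw$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{Hierarchical token method for problem \eqref{eq:p}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Put $\mu_i=2^i\varepsilon/24$ and $S=\lceil\log_2(2+24(H+M+\Gamma)/\varepsilon)\rceil$.
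\STATE Take a consensual state $\bw^\circ$ with zero multipliers $y,\ty^k$, and set $\bw=\bw^\circ$.
\FOR{$i=S,S-1,\dots,0$}
\STATE $F\leftarrow P+\mu_i(\,\cdot-\bw^\circ)$, then $\bw\leftarrow\textsc{Epoch}(F,\bw)$.
\ENDFOR
\FOR{$i=0,1,\dots,S-1$}
\STATE $F\leftarrow F+\mu_i(\,\cdot-\bw)$, then $\bw\leftarrow\textsc{Epoch}(F,\bw)$.
\ENDFOR
\ENSURE The vectors $\hat x^k$ contained in $w_k$, and the mean $\hat{\tx}$ of the $q$ copies of $\tx$.
\end{algorithmic}
\end{algorithm}

In the second loop $F$ again has the form \eqref{eq:F}, with $\mu=\mu_{i+1}$. Finding $w'$ in \eqref{eq:test} requires no communication. We estimate its cost in Section~\ref{sec:local}.

\section{Smoothness, contraction and tree length analysis}

Sections~\ref{sec:smooth}--\ref{sec:epoch} use only the form \eqref{eq:P} and the fact that $\Xi_k$ and $U$ are closed and convex.

\subsection{Smoothness constants}\label{sec:smooth}

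For two points $w,w'$ of slot $k$ define
\begin{align*}
\Delta_k(w,w')&=\ip{F_k(w)-F_k(w')}{w-w'},\\
d_k(w,w')^2&=\|w-w'\|^2+\Lambda_\mu^{-2}\|P_k(w)-P_k(w')\|^2 .
\end{align*}
For states put $d_\mu(\bw,\bw')^2=\frac1q\sum_kd_k(w_k,w_k')^2$. This is a metric, and it dominates $\|\bw-\bw'\|$.

Let $\delta=\ip{\nabla\varphi_k(w)-\nabla\varphi_k(w')}{w-w'}$, so that $\Delta_k=\delta+\mu\|w-w'\|^2$. Cocoercivity of $\nabla\varphi_k$ and the Cauchy--Schwarz inequality give
\[
\|P_k(w)-P_k(w')\|^2\le\big(\sqrt{\alpha\delta}+\beta\|w-w'\|\big)^2
\le\Big(\alpha+\frac{\beta^2}\mu\Big)\Delta_k\le\frac{\Lambda_\mu^2}{\mu}\Delta_k .
\]
Hence $d_k^2\le2\Delta_k/\mu$. The Cauchy--Schwarz inequality also gives $\|F_k(w)-F_k(w')\|^2\le(\Lambda_\mu^2+\mu^2)d_k^2$.

Now let $F'$ be a second operator of the form \eqref{eq:F}, with modulus $\mu'$ and solution $\bw^{**}$. Put $\Delta'=\ip{F'(\bw^*)-F'(\bw^{**})}{\bw^*-\bw^{**}}$. Inequality \eqref{eq:VI} for $F$ and for $F'$ yields
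\[
\Delta'\le\ip{F'(\bw^*)-F(\bw^*)}{\bw^*-\bw^{**}}\le\|F'(\bw^*)-F(\bw^*)\|\sqrt{\Delta'/\mu'} .
\]
We know that $d_{\mu'}(\bw^*,\bw^{**})^2\le2\Delta'/\mu'$. Finally, $\Lambda_{\mu'}\ge\Lambda_\mu/2$ whenever $\mu'\ge\mu/2$. This proves the following.

\begin{lemma}\label{lem:smooth}
(a) We have $d_k(w,w')^2\le\frac2\mu\Delta_k(w,w')$ and
\[
\|F_k(w)-F_k(w')\|^2\le2\Lambda_\mu^2\,d_k(w,w')^2 .
\]
(b) If $\mu'\ge\mu/2$, then $d_{\mu'}\le2d_\mu$.

\noindent(c) The solutions for $F$ and $F'$ satisfy $d_{\mu'}(\bw^*,\bw^{**})\le\frac{\sqrt2}{\mu'}\|F'(\bw^*)-F(\bw^*)\|$.
\end{lemma}

\subsection{Bound for one visit}

We define the energy of a leaf $k$ and of an inner vertex $v$ of level $j$ by
\[
\sE_k=\frac1q\|\zeta_k-\xi_k^*\|^2,\qquad
\sE_v=(1-\theta)\sum_{v'\text{ child of }v}\Big(\sE_{v'}+\frac{6\eta_{j+1}^2}{\theta}\|p_{v'}-p_{v'}^*\|^2\Big).
\]
A call at level $j$ records exactly $2^{J-j}$ points. Let $\bar\Delta$ be the mean of $\Delta_k(\bar w,w_k^*)$ over them, and let $\sE_v^+$ be the energy after the call. We show by induction from the leaves that
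\begin{multline}\label{eq:key}
\E\Big[\|u^+-u^*\|^2+\sE_v^++\theta\|\bar u-u\|^2+\theta\|u^+-u\|^2\\
+2\eta_j\big(\bar\Delta-\ip{z-z_v^*}{\bar u-u^*}\big)\Big]\le\|u-u^*\|^2+\sE_v .
\end{multline}
The expectation is over the draws made during the call.

\paragraph{A leaf.} Let $w^+=\proj(w-\Phi(\bar w))$. Projection onto $\Xi_k\times U$ is the same in the Euclidean norm and in $\|\cdot\|_*$. The optimality conditions of the two projections give
\begin{align*}
2\langle\Phi(\bar w),w^+-w_k^*\rangle_*&\le\|w-w_k^*\|_*^2-\|w^+-w_k^*\|_*^2-\|w^+-w\|_*^2,\\
2\langle\Phi(w'),\bar w-w^+\rangle_*&\le\|w^+-w\|_*^2-\|w^+-\bar w\|_*^2-\|\bar w-w\|_*^2 .
\end{align*}
By \eqref{eq:test},
\[
2\langle\Phi(\bar w)-\Phi(w'),\bar w-w^+\rangle_*\le\tfrac12\|\bar w-w\|_*^2+\tfrac12\|w^+-\bar w\|_*^2 .
\]
The sum of these three inequalities is
\[
2\langle\Phi(\bar w),\bar w-w_k^*\rangle_*+\|w^+-w_k^*\|_*^2
+\tfrac12\|\bar w-w\|_*^2+\tfrac12\|w^+-\bar w\|_*^2\le\|w-w_k^*\|_*^2 .
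\]
By \eqref{eq:loc}, the first term is at least $2\eta_J(\Delta_k(\bar w,w_k^*)-\ip{z-z_k^*}{\bar u-u^*})$. Since $3\theta\le\frac12$, the last two terms on the left add up to at least $\theta\|\bar u-u\|^2+\theta\|u^+-u\|^2$. This gives \eqref{eq:key}.

\paragraph{An inner vertex.} Write $\eta=\eta_{j+1}$ and $\delta_{v'}=p_{v'}-p_{v'}^*$. The vectors $\delta_{v'}$ of the four children sum to zero at the start of an epoch, and the updates preserve this property.

Fix $i\in\{1,2\}$ and condition on everything that happens before $v_i$ is drawn. The inequality \eqref{eq:key} for the child contains the inner product
\[
\langle z+p_{v_i}-z_{v_i}^*,\bar u^i-u^*\rangle
=\langle z-z_v^*,\bar u^i-u^*\rangle+\langle\delta_{v_i},u^{i-1}-u^*\rangle+\langle\delta_{v_i},e^i\rangle .
\]
The second term has mean zero because $v_i$ is uniform. The third term is the bias caused by staying in one cluster. It is cancelled by the update of the multipliers, which changes $\frac{6\eta^2}\theta\sum_{v'}\|\delta_{v'}\|^2$ by exactly
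\[
-2\eta\langle\delta_{v_i},e^i\rangle+\tfrac\theta8\|e^i\|^2 .
\]
Let $\sE_v^i$ be the energy of $v$ after step $i$, with $\sE_v^0=\sE_v$. The energies of the other three children do not change in this step. Therefore
\begin{multline*}
\E\Big[\|u^i-u^*\|^2+\frac{\sE_v^i}{1-\theta}+\frac{7\theta}8\|e^i\|^2+\theta\|u^i-u^{i-1}\|^2\\
+2\eta\big(\bar\Delta^i-\langle z-z_v^*,\bar u^i-u^*\rangle\big)\Big]
\le\|u^{i-1}-u^*\|^2+\frac{\sE_v^{i-1}}{1-\theta},
\end{multline*}
where $\bar\Delta^i$ is the value of $\bar\Delta$ for the $i$-th child call.

We take full expectations, sum over $i=1,2$, multiply by $1-\theta$, and add $\theta\|u-u^*\|^2$ to both sides. By the definition of $u^+$,
\[
(1-\theta)\|u^2-u^*\|^2+\theta\|u-u^*\|^2=\|u^+-u^*\|^2+\frac{\theta}{1-\theta}\|u^+-u\|^2 .
\]
Next, $\bar u-u=\frac12\big(e^1+e^2+(u^1-u^0)\big)$ and $\frac78(1-\theta)\ge\frac34$, so
\[
\theta\|\bar u-u\|^2\le(1-\theta)\frac{7\theta}8\big(\|e^1\|^2+\|e^2\|^2+\|u^1-u^0\|^2\big).
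\]
Finally, $\eta_j=2(1-\theta)\eta$ and $\bar\Delta=\frac12(\bar\Delta^1+\bar\Delta^2)$. These relations give \eqref{eq:key} for $v$, and the induction is complete.

\begin{lemma}\label{lem:visit}
Every call $\textsc{Visit}(v,u,z)$ made during an epoch satisfies \eqref{eq:key}, conditionally on the past.
\end{lemma}

\subsection{Bound for one epoch}\label{sec:epoch}

Let $d=d_\mu(\bw,\bw^*)$ at the start of an epoch. Along a uniformly random path from the root, the vectors $p_v-p_v^*$ are the martingale differences of $g_k-g_k^*$. Their orthogonality and Lemma~\ref{lem:smooth}(a) give
\[
\sum_{j=1}^J4^{-j}\sum_{v\text{ of level }j}\|p_v-p_v^*\|^2\le\frac1q\sum_k\|g_k-g_k^*\|^2\le2\Lambda^2d^2 .
\]
By convexity, $\|u-u^*\|^2+\sum_k\sE_k\le d^2$. Also $6\eta_j^2/\theta\le64J\eta_0^2\,4^{-j}$. Hence at the start
\[
\|u-u^*\|^2+\sE_{\mathrm{root}}\le(1+128J\eta_0^2\Lambda^2)d^2\le2d^2 .
\]
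At the root $z=z^*_{\mathrm{root}}=0$, and each call records $\sqrt q$ points. Summing \eqref{eq:key} over the $K$ calls, we obtain
\begin{equation}\label{eq:sum}
\E\sum_k\ \sum_{\bar w\text{ recorded by }k}\Delta_k(\bar w,w_k^*)\le\frac{\sqrt q\,d^2}{\eta_0}.
\end{equation}

Fix a slot, and let $Y_j$ count the visits to its ancestor of level $j$ during one root call. Given $Y_j$, the variable $Y_{j+1}$ is binomial with parameters $2Y_j$ and $\frac14$. So $\E Y_j=2^{-j}$ and $\Var Y_{j+1}=\frac14\Var Y_j+\frac38\,2^{-j}$, which implies $\Var Y_j\le\frac32\,2^{-j}$. The number of points recorded by the slot in the epoch thus has mean $K/\sqrt q$ and variance at most $\frac32K/\sqrt q$. By Chebyshev's inequality, the slot keeps its old point with probability at most $6\sqrt q/K$.

Otherwise each of its recorded points is chosen with probability at most $2\sqrt q/K$. By Lemma~\ref{lem:smooth}(a) and \eqref{eq:sum}, the output $\bw^+$ satisfies
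\[
\E\,d_\mu(\bw^+,\bw^*)^2\le\frac{6\sqrt q}Kd^2+\frac1q\cdot\frac{2\sqrt q}K\cdot\frac2\mu\cdot\frac{\sqrt q\,d^2}{\eta_0}
=\frac{6\sqrt q+48\sqrt J\Lambda/\mu}{K}\,d^2 .
\]
The choice of $K$ in \eqref{eq:par} now gives the following.

\begin{lemma}\label{lem:epoch}
For every state $\bw$, the output $\bw^+=\textsc{Epoch}(F,\bw)$ satisfies
\[
\E\,d_\mu(\bw^+,\bw^*)^2\le\tfrac1{256}\,d_\mu(\bw,\bw^*)^2 .
\]
\end{lemma}

\subsection{Bound on the length of the tree}\label{sec:tree}

We build the tree from the leaves upwards. Suppose that the $s=4^j$ vertices of level $j\ge1$ are placed, and let $X_j$ be the multiset of their hosts. Order these vertices along a shortest tour of $X_j$ and split them into consecutive groups of four. Give each group a parent, hosted together with a uniformly random member of the group.

Let $\ell_v$ be the distance between the hosts of $v$ and of its parent. Different groups occupy disjoint pieces of the tour, so
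\[
\sum_{v\text{ of level }j}\ell_v\le3\tour(X_j).
\]

The hosts in $X_j$ are not independent. We compare them with an independent sample, as in the analysis of a priori tours \cite{ST}. The location of each slot is passed up to level $j$ with probability $s/q$. So each node occurs in $X_j$ at most $4s/l$ times on average. Let $Y$ consist of $s-1$ fresh uniform nodes, and let $o$ be one more. Adding a detour for each element of $X_j$ to a tour of $Y$ gives
\[
\E\tour(X_j)\le\E\tour(Y)+2\,\E\sum_{o'\in X_j}\dist(o',Y)\le t_s+8s\,\E\dist(o,Y).
\]
By symmetry, $s\,\E\dist(o,Y)$ is the expected sum of the nearest neighbour distances in a sample of size $s$. This sum is at most the length of a tour of the sample. Hence $\E\tour(X_j)\le9t_s\le9\tau2^j$, and some outcome of the construction satisfies
\begin{equation}\label{eq:len}
\sum_{j=1}^J2^{-j}\sum_{v\text{ of level }j}\ell_v\le27\tau J .
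\end{equation}

We fix such a tree. It depends only on the graph. During a root call, a vertex $v$ of level $j$ is visited $2^{-j}$ times on average, and each visit costs $2\ell_v$ messages. So a root call costs at most $54\tau J$ messages on average. A full pass up or down the tree costs $\sum_v\ell_v\le27\tau J\sqrt q$ messages, and an epoch needs $O(1)$ such passes. We arrive at the next lemma.

\begin{lemma}\label{lem:cost}
An epoch uses $O\big(\tau J(\sqrt q+\sqrt J\,\Lambda_\mu/\mu)\big)$ messages in expectation.
\end{lemma}

\subsection{Bound on the local work}\label{sec:local}

The matrix $T_k$ only couples $\xi$ with $u$. Therefore the monotone operator $\Phi$ is Lipschitz in $\|\cdot\|_*$ with constant
\[
\eta_J\big(q(\alpha+\mu)+\sqrt q\,\beta\big)\le L_\Phi:=1+\sqrt q\,(\alpha+\mu)/\Lambda_\mu .
\]
Let $\hat w$ solve the variational inequality on $\Xi_k\times U$ with the operator $\Phi(\cdot)+(\cdot)-w$, so that $\hat w=\proj(w-\Phi(\hat w))$. This operator is $1$-strongly monotone and $(1+L_\Phi)$-Lipschitz. On such a problem the Extragradient method halves the distance to the solution every $O(L_\Phi)$ iterations \cite{tseng}.

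Put $\delta=\|w-\hat w\|_*$. Starting from $w$, run enough iterations to guarantee $\|w'-\hat w\|_*\le\delta/(4(1+L_\Phi)^2)$. Then $\|\bar w-\hat w\|_*\le L_\Phi\|w'-\hat w\|_*\le\delta/4$, and so
\[
\|\Phi(\bar w)-\Phi(w')\|_*\le L_\Phi(1+L_\Phi)\|w'-\hat w\|_*\le\delta/4\le\tfrac12\|\bar w-w\|_* .
\]
This is \eqref{eq:test}, which proves our last auxiliary statement.

\begin{lemma}\label{lem:local}
A visit to leaf $k$ needs $O(L_\Phi\log(2L_\Phi))$ projections, gradients of $f^k$, and products with $B^k$, $\tilde B$ and their transposes.
\end{lemma}

\section{Main result}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f} and~\ref{as:box} hold. For every connected graph and all $\rho,\varepsilon>0$, Algorithm~\ref{alg:main} returns a point in the boxes with
\[
\E\big[f(\hat\bx,\hat{\tx})-f^*+\rho\viol(\hat\bx,\hat{\tx})\big]\le\varepsilon .
\]
The expected total number of messages is
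\begin{equation}\label{eq:main}
O\left(\tau\log^{3/2}l\,\Big(\sqrt{\frac H\varepsilon}+\frac M\varepsilon\Big)
+\tau\sqrt l\,\log l\,\log\Big(2+\frac{H+M+\Gamma}\varepsilon\Big)\right).
\end{equation}
If $Q\ge\sqrt l$, then the expected number of gradients and matrix-vector products of each agent is $O(H/\varepsilon+Q/\sqrt l+\sqrt l)$ up to logarithmic factors.
\end{theorem}

\begin{proof}
For a random variable $X$ write $|X|_2=(\E X^2)^{1/2}$. By the scaling of the variables, every state is within distance $2$ of $\bw^\circ$, and any two states are within distance $\sqrt{10}$ of each other.

\emph{First loop.} We claim that every epoch of this loop starts with $|d_\mu(\bw,\bw^*)|_2\le9$. In the first epoch $\Lambda_\mu\ge\mu_S\ge H+M$, so each $P_k$ is $4\Lambda_\mu$-Lipschitz and $d_\mu(\bw^\circ,\bw^*)\le2\sqrt{17}\le9$. When $\mu$ is replaced by $\mu'=\mu/2$, we have
\[
\|F'(\bw^*)-F(\bw^*)\|=\mu'\|\bw^*-\bw^\circ\|\le2\mu'.
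\]
By Lemmas~\ref{lem:epoch} and~\ref{lem:smooth}(b,c), the next epoch starts with the value at most $2\cdot\frac9{16}+2\sqrt2\le9$.

\emph{Second loop.} Let epoch $0$ be the last epoch of the first loop, and number the remaining epochs $1,\dots,S$. Let $F^i$, $\bw^{*,i}$ and $\bw^i$ be the operator, the solution and the output of epoch $i$. Put $\delta_i=|d_{\mu_i}(\bw^i,\bw^{*,i})|_2$, so that $\delta_0\le9/16$.

Since $F^{i+1}-F^i=\mu_i(\,\cdot-\bw^i)$ and $\mu_{i+1}=2\mu_i$, Lemma~\ref{lem:smooth}(c) gives
\[
|d_{\mu_{i+1}}(\bw^{*,i},\bw^{*,i+1})|_2\le\delta_i .
\]
By Lemmas~\ref{lem:smooth}(b) and~\ref{lem:epoch}, $\delta_{i+1}\le3\delta_i/16$. Hence $\delta_i\le4^{-i}$, and
\[
\E\|\bw^{*,S}-\bw^i\|\le\delta_i+\sum_{i'=i}^{S-1}\delta_{i'}\le\tfrac73\,4^{-i}.
\]
The total regularization at the last solution is therefore small:
\[
\E\|F^S(\bw^{*,S})-P(\bw^{*,S})\|\le2\mu_0+\sum_{i\ge0}2^i\mu_0\cdot\tfrac73\,4^{-i}\le7\mu_0 .
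\]

\emph{Accuracy.} Let $\bw'$ be the consensual state whose primal part solves \eqref{eq:p} and whose multipliers maximize $\frac1q\sum_k\psi_k$ at the primal part of $\bw^{*,S}$. At a solution of \eqref{eq:p}, the function $\frac1q\sum_k\psi_k$ is at most $f^*$ for all admissible multipliers. Since each $\psi_k$ is convex-concave, the primal part of $\bw^{*,S}$ satisfies
\[
\Err\le\langle P(\bw^{*,S}),\bw^{*,S}-\bw'\rangle\le\sqrt{10}\,\|F^S(\bw^{*,S})-P(\bw^{*,S})\|.
\]
The second inequality is \eqref{eq:VI} for $F^S$. The expectation of the right-hand side is at most $23\mu_0$.

The output differs from this point by at most $R\|\bw^S-\bw^{*,S}\|$ in $\bx$ and by at most $\tilde R\|\bw^S-\bw^{*,S}\|$ in $\tx$. So the expected error grows by at most $(\Gamma+M)4^{-S}\le\mu_0$. The total is $24\mu_0=\varepsilon$.

\emph{Messages.} Each $\mu_i$ is used in at most two epochs, and
\[
\frac{\Lambda_{\mu_i}}{\mu_i}\le1+\sqrt{\frac\alpha{\mu_i}}+\frac\beta{\mu_i}=O(1+2^{-i/2}Q).
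\]
Summing the bounds of Lemma~\ref{lem:cost} gives $O(\tau J(S\sqrt q+\sqrt J\,Q))$, which is \eqref{eq:main}. Two more passes over the tree compute and distribute $\hat{\tx}$.

\emph{Local work.} In one epoch a slot is visited $K/\sqrt q$ times on average, and
\[
\frac K{\sqrt q}\,L_\Phi=O(\sqrt J)\Big(1+\frac{\Lambda_\mu}{\mu\sqrt q}+\frac{\sqrt q\,(\alpha+\mu)}{\Lambda_\mu}+\frac\alpha\mu\Big).
\]
We have $\Lambda_\mu\ge\mu\ge\varepsilon/24$ and $\Lambda_\mu=\Omega(\varepsilon Q)$. For $Q\ge\sqrt l$, the bracket is therefore $O(Q/\sqrt l+\sqrt l+H/\varepsilon)$. It remains to apply Lemma~\ref{lem:local} to the $2S+1$ epochs and the at most four slots of an agent. \qed
\end{proof}

For strongly convex objectives and equality constraints, the round-optimal method of \cite{Y25} sends $O(|E|\sqrt{\chi\kappa_f\kappa_A}\log\frac1\varepsilon)$ messages, with the condition numbers defined below. Our epochs improve the network factor in that setting too.

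\begin{corollary}\label{cor:sc}
Suppose that \eqref{eq:p} is feasible and has no boxes, no inequalities and no shared variable. Let each $f^k$ be $\mu_f$-strongly convex with an $L$-Lipschitz gradient. Put $\lambda=\lambda^+_{\min}(\sum_kA^kA^{k\top})$, $\kappa_f=L/\mu_f$ and $\kappa_A=l\sigma^2/\lambda$. Then a point with $\E\|\hat\bx-\bx^*\|\le\varepsilon$ can be found with
\[
O\Big(\tau\log l\,\big(\sqrt l+\sqrt{\kappa_f\kappa_A\log l}\big)\log(2+C_0/\varepsilon)\Big)
\]
messages in expectation, where $C_0$ depends on the data and the starting point but not on $\varepsilon$.
\end{corollary}

\begin{proof}
Use the variables $\xi_k=\sqrt{\mu_f}\,x^k$ and $u=\sqrt{\lambda/(qL)}\,y$ on the whole space, and put
\[
\psi_k=f^k(x^k)-\tfrac12\|\xi_k\|^2+\ip{y}{A^kx^k-b^k}.
\]
Then \eqref{eq:P} holds with $\alpha=\kappa_f$ and $\beta=2\sqrt{\kappa_f\kappa_A}$. Let $\bw^*(a)$ be the solution for $\mu=1$ and the centres $a_k=(0,a)$.

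The public part $u^*(a)$ of this solution is the proximal point at $a$ of the dual function $\min_{\bx}\frac1q\sum_k[f^k(x^k)+\ip y{A^kx^k-b^k}]$. In the variable $u$, this function is $1$-strongly concave on the range of $(A^1,\dots,A^l)$ and constant in the orthogonal directions. Let $r$ be the distance from $a$ to the set of its maximizers. Then $u^*(a)$ is within $r/2$ of this set and within $r$ of $a$.

We repeatedly run one epoch and replace $a$ by the mean $a^+$ of the vectors $u_k$. Let $d$ and $d'$ be the values of $d_1(\bw,\bw^*(a))$ before and after the epoch. By Lemma~\ref{lem:epoch}, $\E d'\le d/16$. Since $\|a^+-u^*(a)\|\le d'$, Lemma~\ref{lem:smooth}(c) shows that the next values of $r$ and $d$ satisfy
\[
r^+\le r/2+d',\qquad d^+\le d'+\sqrt2\,\|a^+-a\|\le(1+\sqrt2)d'+\sqrt2\,r .
\]
Hence $\E[d^++10r^+]\le0.8\,(d+10r)$.

When $a$ is a maximizer, the primal part of $\bw^*(a)$ corresponds to $\bx^*$. So Lemma~\ref{lem:smooth}(c) also gives $\sqrt{\mu_f/q}\,\|\bx-\bx^*\|\le d+\sqrt2\,r$. Finally $\Lambda_1=O(\sqrt{\kappa_f\kappa_A})$, and Lemma~\ref{lem:cost} gives the count. \qed
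\end{proof}

\begin{remark}
The improvement concerns the total number of messages, and the guarantees hold in expectation. The token moves sequentially, so the number of rounds is of the order of the number of messages. On grids and paths $\tau=\Theta(\sqrt\chi)$, and the network factor for rounds matches that of accelerated gossip up to logarithms. On expanders it is larger. For $Q\ge\sqrt l$ the local work is within logarithmic factors of that in \cite{src}, but we do not claim that it is optimal.
\end{remark}

\section{Lower bound}

We consider zero-respecting methods in the sense of \cite{CDHS}, on instances whose boxes contain the origin. Each node has a set of \emph{known} coordinates of its variables and of the multipliers. This set is initially empty and grows in two ways.
\begin{itemize}
\item At no cost, node $k$ may evaluate $\nabla f^k$, $B^kx^k-c^k$ and $B^{k\top}y$, and likewise for $\tilde B$, at vectors supported on its known coordinates. The supports of the results become known to it.
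\item A message makes all coordinates of $\tx$ and $y$ that the sender knows known to the receiver.
\end{itemize}
A coordinate of the output may be nonzero only if some node knows it. The order of the operations may be random and may depend on the entire instance. The model contains all linear span methods with clipping that start at zero, including the method of \cite{src} and Algorithm~\ref{alg:main}.

\subsection{Separated groups of agents}

Let $\omega$ be the maximum of $r\sum_{i\ge2}\sqrt{|V_i|/l}$ over all integers $r\ge1$ and all families of node sets $V_1,V_2,\dots$ at pairwise distances at least $r$, listed by nonincreasing size. Put $\gamma=2\log_2(2l)\ge4$. We bound $\tau$ in terms of $\omega$.

For a given $r$, partition the nodes by ball growing \cite{awerbuch}. Pick a remaining node, and let $N_i$ be the set of remaining nodes within distance $ir$ of it. Take the least $i\ge0$ with $|N_{i+1}|\le2|N_i|$; then $i\le\log_2l$. Call $N_i$ a \emph{core} and $N_{i+1}$ a \emph{cell}, remove the cell, and repeat. The cells have diameter at most $r\gamma$, and the cores $V_i$ are more than $r$ apart.

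Draw $s$ independent uniform nodes. Join two of them if their distance is at most $t$, and let $c(t)$ be the number of components. A minimum spanning tree of the sample has length $\int_0^l(c(t)-1)\,dt$. For $t\ge r\gamma$, the number $c(t)$ is at most the number of cells hit by the sample, so
\[
\E\,c(t)-1\le\sum_{i\ge2}\min\Big\{1,\frac{2s|V_i|}l\Big\}\le\sum_{i\ge2}\sqrt{\frac{2s|V_i|}l}\le\frac{\sqrt{2s}\,\omega}r .
\]
The same argument with singletons gives $\E\,c(t)-1\le\sqrt s\,\omega$ for all $t$. We use the latter bound on $[0,\gamma)$, and the former on $[r\gamma,2r\gamma)$ for the at most $\gamma/2$ powers of two $r\le l$. The integral is then at most $\gamma^2\sqrt s\,\omega$ in expectation. Doubling the spanning tree gives a tour, so $\tau\le2\gamma^2\omega$.

Now take a family attaining $\omega$. Pair $V_1$ with $V_2$, $V_3$ with $V_4$, and so on, and trim the larger set of each pair. The even-indexed terms make up at least half of the sum defining $\omega$. This yields the following.

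\begin{lemma}\label{lem:sep}
There are an integer $r\ge1$ and nonempty node sets $V_i',V_i''$, all at pairwise distances at least $r$, with $|V_i'|=|V_i''|=s_i$ and
\[
r\sum_i\sqrt{s_i/l}\ \ge\ \frac{\tau}{16\log_2^2(2l)} .
\]
\end{lemma}

\subsection{Hard instances}

We give each pair of groups its own chain. Chains split between agents come from \cite{AS,scaman}, chains in the constraints from \cite{OX}, and the direct sum over pairs from \cite{WS}.

\begin{theorem}\label{th:low}
Fix a connected graph and numbers $H,M,\rho,\varepsilon>0$ with $Q\ge16\sqrt l$. There is an instance of \eqref{eq:p}, of sufficiently large dimension, whose parameters \eqref{eq:HM} are at most $H$ and $M$ and which admits zero Lagrange multipliers, with the following property. Every zero-respecting method that achieves $\E\Err\le\varepsilon$ on it sends in expectation at least
\[
\frac{\tau}{2048\log_2^2(2l)}\Big(\sqrt{\frac H\varepsilon}+\frac M\varepsilon\Big)
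\]
messages.
\end{theorem}

\begin{proof}
Take the sets of Lemma~\ref{lem:sep} and put
\[
Q'=\frac14\max\Big\{\frac M\varepsilon,\sqrt{\frac H\varepsilon}\Big\},\qquad
n_i=\Big\lfloor Q'\sqrt{s_i/l}\Big\rfloor,\qquad
\pi_i=\frac{\sqrt{s_i}}{\sum_{i'}\sqrt{s_{i'}}}.
\]
Then $Q'\ge Q/8\ge2\sqrt l$, so $n_i\ge2$. Pair $i$ receives a chain with links $t=1,\dots,n_i$. Every agent of $V_i'$ holds all the odd links, and every agent of $V_i''$ holds all the even links. Agents outside these sets have zero data.

Each link has variables, which are specified below. We call chain $i$ \emph{finished} if a variable of its last link is known to some node at termination. Let $\Pi$ be the sum of $\pi_i$ over the unfinished chains.

\emph{Case $4Q'=M/\varepsilon$.} Take $f=0$ and no shared variable, and choose $\sigma,R$ with $\rho\sqrt l\,\sigma R=M$. Chain $i$ has its own equality constraints, with basis vectors $e_{i,0},\dots,e_{i,n_i-1}$; put $e_{i,n_i}=0$. Each holder of link $t$ has a private variable in $[0,a_i]$ with the column $\frac\sigma{\sqrt2}(e_{i,t-1}-e_{i,t})$, where $s_in_ia_i^2=\pi_iR^2$. One agent of $V_i'$ has the right-hand side $\frac\sigma{\sqrt2}s_ia_ie_{i,0}$.

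The columns of an agent are orthogonal, so $\|A^k\|\le\sigma$. The squared diameters of the boxes sum to $R^2$. Setting all variables of chain $i$ to $a_i$ gives a feasible point. In an unfinished chain, the $n_i$ residuals of the output sum to $-\sigma s_ia_i/\sqrt2$. Their squared norm is therefore at least
\[
\frac{\sigma^2s_i^2a_i^2}{2n_i}=\frac{\sigma^2R^2\pi_is_i}{2n_i^2}\ge\frac{l\sigma^2R^2\pi_i}{2Q'^2}.
\]
Hence $\Err\ge M\sqrt\Pi/(\sqrt2\,Q')\ge2\varepsilon\Pi$.

\emph{Case $4Q'=\sqrt{H/\varepsilon}$.} Take no private variables and no affine constraints, and choose $L,\tilde R$ with $Ll\tilde R^2=H$. The variable of link $t$ is a coordinate $\tx_{i,t}\in[0,a_i]$, where $n_ia_i^2=\pi_i\tilde R^2$. Each holder of the link has the term $\frac L4(\tx_{i,t}-\tx_{i,t-1})^2$ in its objective, where $\tx_{i,0}$ stands for the constant $a_i$.

The terms of an agent involve disjoint coordinates, so $\nabla f^k$ is $L$-Lipschitz. Clearly $f^*=0$. An unfinished chain has $\tx_{i,n_i}=0$ and contributes at least
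\[
\frac{s_iLa_i^2}{4n_i}\ge\frac{H\pi_i}{4Q'^2}
\]
to $f$. Again $\Err\ge2\varepsilon\Pi$.

\emph{Counting messages.} In both cases $\E\Pi\le1/2$. Fix a chain $i$. By coordinate $t$ we mean $y_{i,t}$ in the first case and $\tx_{i,t}$ in the second.

Let $1\le t<n_i$, and consider the first moment at which a variable of a link with index above $t$ becomes known. Before that moment no coordinate above $t$ is known, and only holders of link $t$ can produce coordinate $t$ locally. So the new variable belongs to link $t+1$, and it becomes known at a holder of that link who already knows coordinate $t$. This coordinate has arrived along a sequence of messages from a holder of link $t$, all sent after a variable of link $t$ first became known. In particular, the time intervals for different $t$ are disjoint.

For odd $t$ the sequence leads from $V_i'$ to $V_i''$. At least $r/2$ of its messages are sent by nodes at distance less than $r/2$ from $V_i'$. These neighbourhoods are disjoint for different $i$, so no message is counted twice. A finished chain has $\lfloor n_i/2\rfloor\ge\frac14Q'\sqrt{s_i/l}$ such values of $t$. The number of messages is thus at least
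\[
\frac{rQ'}8\sum_{i\text{ finished}}\sqrt{s_i/l}=\frac{Q'}8\,(1-\Pi)\,r\sum_i\sqrt{s_i/l}.
\]
Taking expectations and applying Lemma~\ref{lem:sep} completes the proof. \qed
\end{proof}

For $Q\ge16\sqrt l$, Theorems~\ref{th:main} and~\ref{th:low} determine the message complexity of zero-respecting methods on every graph: it equals $\tau Q$ up to logarithmic factors. As $\varepsilon\to0$, the two bounds differ by a factor $O(\log^{7/2}l)$ that does not depend on $\varepsilon$. The exact power of $\log l$ and the low-accuracy range $Q<16\sqrt l$ remain open.

\begin{thebibliography}{99}

\bibitem{AA} Aaronson, S., Ambainis, A.: Quantum search of spatial regions. Theory of Computing \textbf{1} (2005)

\bibitem{AZ} Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)

\bibitem{AS} Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: NeurIPS (2015)

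\bibitem{awerbuch} Awerbuch, B.: Complexity of network synchronization. J. ACM \textbf{32} (1985)

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184} (2020)

\bibitem{spdhg} Chambolle, A., Ehrhardt, M.J., Richt\'arik, P., Sch\"onlieb, C.B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. \textbf{28} (2018)

\bibitem{CL} Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. \textbf{25} (2024)

\bibitem{CFM} Chung, F.R.K., Faber, V., Manteuffel, T.A.: An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math. \textbf{7} (1994)

\bibitem{defazio} Defazio, A.: A simple practical accelerated method for finite sums. In: NeurIPS (2016)

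\bibitem{even} Even, M.: Stochastic gradient descent under Markovian sampling schemes. In: ICML (2023)

\bibitem{fang} Fang, W., Han, D.J., Chen, E., Wang, S., Brinton, C.G.: Hierarchical federated learning with multi-timescale gradient correction. In: NeurIPS (2024)

\bibitem{hendrikx} Hendrikx, H.: A principled framework for the design and analysis of token algorithms. In: AISTATS (2023)

\bibitem{scaffold} Karimireddy, S.P., Kale, S., Mohri, M., Reddi, S., Stich, S., Suresh, A.T.: SCAFFOLD: stochastic controlled averaging for federated learning. In: ICML (2020)

\bibitem{korp} Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody \textbf{12} (1976)

\bibitem{LOZ} Lan, G., Ouyang, Y., Zhou, Y.: Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. arXiv:2101.00143 (2021)

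\bibitem{LZ} Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Math. Program. \textbf{171} (2018)

\bibitem{molzahn} Molzahn, D.K., et al.: A survey of distributed optimization and control algorithms for electric power systems. IEEE Trans. Smart Grid \textbf{8} (2017)

\bibitem{O26} Obzherin, E., Khomchenko, I., Shelegeda, N., Nguyen, N.T., Yarmoshik, D., Rogozin, A., Gasnikov, A.: Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021 (2026)

\bibitem{OX} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. \textbf{185} (2021)

\bibitem{scaman} Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massouli\'e, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: ICML (2017)

\bibitem{ST} Shmoys, D., Talwar, K.: A constant approximation algorithm for the a priori traveling salesman problem. In: IPCO (2008)

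\bibitem{SS} Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. \textbf{7} (1999)

\bibitem{tseng} Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. \textbf{60} (1995)

\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)

\bibitem{Y26} Yarmoshik, D., Nguyen, N.T., Rogozin, A., Gasnikov, A.: Complexity of decentralized optimization with mixed affine constraints. arXiv:2602.04479 (2026)

\bibitem{src} Yarmoshik, D., Rogozin, A., Khamisov, O.O., Dvurechensky, P., Gasnikov, A.: Decentralized convex optimization under affine constraints for power systems control. arXiv:2203.16686 (2022)

\bibitem{Y25} Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A., Kovalev, D.: Decentralized optimization with coupled constraints. In: ICLR (2025), arXiv:2407.02020

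\end{thebibliography}
\end{document}
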